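# Grounding As Revision

Claude

*Autonomous unpublished manuscript*

## 1 Revision

A learner who hears a sentence seldom knows exactly what the speaker meant. The situation suggests several meanings, and the contributions of the morphemes must be recovered by comparing situations (Siskind, 1996). Kobele et al. (2003) formalize this problem with meanings as multisets of sememes. They prove that when every sentence comes with its true meaning, an algorithm which keeps all consistent hypotheses identifies the meaning map in the limit, up to agreement on the sentences of the language. They also introduce referentially uncertain texts, and expect uncertainty to raise the cost of learning. By how much? If each sentence comes with at most $k$ candidate meanings, how many times can the learner be forced to revise its hypotheses?

We keep their semantics, with no homonymy and no noise, and let the incorrect candidates be chosen adversarially. For a vocabulary of $n$ morphemes and unrestricted sentences, we show that the worst-case number of revisions lies between
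$$(k/n)^{(n+1)/2}\quad\text{and}\quad(4096\,k)^{(n+1)/2},$$
however many sememes there are. Our main result determines the order of growth in $k$ for every fixed semilinear language with a nonempty sentence, which covers context-free and minimalist languages. It is $\Theta(k^{(r+1)/2})$, where $r$ is a rank that can be read off the syntax. The lower bound applies to every learner that converges to the set of consistent maps without being told which of the sentences it will hear. We also show that any learner which succeeds whenever the text determines the meanings needs $\Omega(k^{(r-1)/2})$ bits of memory, while $O(k^{(r+1)/2})$ stored sentence-meaning pairs suffice.

Quantitative studies of referential uncertainty have mostly concerned individual words and randomly drawn distractors (e.g., Blythe et al., 2016). Khani et al. (2016) treat multiset semantics as a system of linear equations. Under uncertainty an equation becomes a constraint $a\cdot x\in B$ with $|B|\le k$, and the number of revisions becomes what is called chain length in constraint satisfaction (Bessiere et al., 2020; Brakensiek et al., 2026). The best general bound we know of is $\binom{n+k}{k}$, obtained by regarding each constraint as a polynomial equation of degree $k$ (Deza and Frankl, 1987; see Jansen and Pieterse, 2016, for Boolean variables). That bound remains the better one when $k$ is small relative to $n$. But for fixed $n$ it grows like $k^n$, and we show that the true exponent is $(n+1)/2$.

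## 2 Counting Revisions

Let $\Sigma$ be a set of $n$ morphemes. A *meaning* is a finite multiset of sememes. A *map* $\mu$ assigns a meaning to each morpheme, and gives a sentence the multiset sum of the meanings of its morpheme occurrences. Thus $\mu(s)$ is a linear function of the *Parikh vector* $\pi(s)\in\mathbb N^n$, which counts these occurrences. For $S\subseteq\Sigma^*$, two maps are *$S$-equivalent* if they agree on $S$. Our constructions use a single sememe, and there we write meanings as natural numbers.

A *$k$-datum* is a pair $\langle s,B\rangle$, where $B$ is a set of at most $k$ meanings. A map $\mu$ is *compatible* with it if $\mu(s)\in B$. For a sequence $t$ of data, $V(t)$ is the set of maps compatible with all of them. A *$k$-text within $S$* is an infinite sequence $t$ of $k$-data, with sentences in $S$, such that $V(t)\neq\emptyset$. It is a $k$-text *for* $S$ if every sentence of $S$ occurs in it. A sentence may recur with different candidates. Any finite sequence of $k$-data from $S$ that has a compatible map extends to a $k$-text for $S$.

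The second algorithm of Kobele et al. carries over directly. Initially $Lex$ contains only the empty partial map.

**Algorithm E** On input $\langle s,B\rangle$

> $H\leftarrow\{h \mid h \text{ is defined on exactly the morphemes of } s, \text{ and } h(s)\in B\}$
>
> $Lex\leftarrow\{g\cup h\mid g\in Lex,\ h\in H,\ g \text{ and } h \text{ agree where both are defined}\}$

After a finite sequence $t$, $Lex$ consists of the restrictions of the maps in $V(t)$ to the morphemes heard so far. So $Lex$ is revised exactly when a datum makes $V$ smaller. Call such a datum *informative*, and let $R_S(k)$ be the supremum of the number of informative data in a $k$-text for $S$.

We look first for texts which force many revisions. The aim is to let each datum dispose of just one member of a large family of maps.

**Example 1** For $p,h\in\{0,1,2\}$, put $\mu_{p,h}(w_1)=h+p^2$ and $\mu_{p,h}(w_2)=4-2p$. These maps assign the following meanings.

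| | $w_1$ | $w_1w_2$ | $w_1w_2w_2$ |
|---|---|---|---|
| $\mu_{0,h}$ | $h$ | $h+4$ | $h+8$ |
| $\mu_{1,h}$ | $h+1$ | $h+3$ | $h+5$ |
| $\mu_{2,h}$ | $h+4$ | $h+4$ | $h+4$ |

Present the three sentences with candidates $\{1,\dots,6\}$, $\{4,\dots,9\}$ and $\{5,\dots,10\}$. Of the nine maps, this eliminates $\mu_{0,0}$, then $\mu_{1,0}$, then $\mu_{2,0}$. Presenting the sentences again without their least candidates eliminates the three maps with $h=1$, also one at a time.

The maps of Example 1 lie on stacked parabolas, and each datum removes a tangent line. Such configurations were used by Szőnyi (1992) over finite fields, and by Hunter et al. (2026) over the integers, to obtain blocking sets and induced matchings. They can keep only a sparse set of layers. Because a text is ordered, we can keep every layer.

A *patch* in $S$ is a nonempty finite set $P\subseteq\mathbb Z^d$, $d\ge0$, together with sentences $s_q\in S$ for $q\in P$, such that
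$$\pi(s_q)=b+q_1v_1+\dots+q_dv_d$$
for some linearly independent integer vectors $b,v_1,\dots,v_d$. Its *width* is $\Delta=\max_{p,q\in P}\|p-q\|^2$, in the Euclidean norm.

**Theorem 1** If $S$ has a patch $P$ of width $\Delta\le k$, then $R_S(k)\ge(k-\Delta)|P|$.

**Proof:** Write $v_0=b$. Choose $u_0,\dots,u_d\in\mathbb Q^n$ such that $u_i\cdot v_j$ is $1$ if $i=j$ and $0$ otherwise, and let $c\ge1$ be a common denominator of their entries. For $p\in P$ and integers $0\le h\le k-\Delta$, let $\mu_{p,h}$ be the map whose vector of morpheme meanings is
$$c\Big((h+\|p\|^2)\,u_0-2\sum_{j=1}^d p_ju_j\Big)+T\,(1,\dots,1).$$
Here $T$ is the least natural number making all of these vectors nonnegative. Then
$$\mu_{p,h}(s_q)=c\,(h+\|p\|^2-2\,p\cdot q)+T|s_q|.$$
Writing $[j]_q$ for the meaning $\mu_{q,0}(s_q)+cj$, we get $\mu_{p,h}(s_q)=[\,h+\|p-q\|^2\,]_q$.

Define the $k$-datum
$$\delta_{q,h}=\big\langle s_q,\ \{[h+1]_q,\dots,[k]_q\}\big\rangle .$$
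For $h\le g\le k-\Delta$, the number $g+\|p-q\|^2$ lies between $h$ and $k$, and it equals $h$ only when $g=h$ and $p=q$. Hence
$$\text{for } g\ge h,\quad \mu_{p,g}\text{ is compatible with }\delta_{q,h}\iff(p,g)\ne(q,h).\tag{1}$$

Present the data in rounds $h=0,\dots,k-\Delta-1$, where round $h$ lists $\delta_{q,h}$ once for each $q\in P$. By (1), $\mu_{q,h}$ survives until $\delta_{q,h}$ is presented and is eliminated then. So every datum is informative. The maps $\mu_{p,k-\Delta}$ survive throughout, so the sequence extends to a text for $S$. □

**Example 2** Let $S$ be any nonempty set of sentences of length $\ell\ge1$ without repeated morphemes, and suppose it has $m$ distinct Parikh vectors. Take $b=\ell e_n$ and $v_j=e_j-e_n$ for $j<n$, where the $e_j$ are the unit vectors. This gives a patch of size $m$ and width at most $2\ell$. So for $k\ge2\ell$,
$$(k-2\ell)\,m\le R_S(k)\le k\,m .$$
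The upper bound holds because the first datum with a given Parikh vector leaves it at most $k$ possible meanings, and each later informative one removes at least one of them. Now $km$ is also the cost of learning $m$ unrelated idioms. When $k$ is much larger than $\ell$, compositionality saves almost no revisions in the worst case.

With longer sentences there are more Parikh vectors, but a patch of width at most $k$ cannot extend further than $\sqrt k$ in any direction. We show next that no other construction gets past this limit by more than a factor depending on the dimension.

A *$k$-chain of length $N$* consists of real vectors $a_1,\dots,a_N$ and points $x_1,\dots,x_{N+1}$ such that, for each $i\le N$, the set $\{a_i\cdot x_j\mid j>i\}$ has at most $k$ elements and does not contain $a_i\cdot x_i$. Its *rank* is the dimension of the span of the $a_i$. In a chain the $a_i$ are nonzero and the $x_j$ are distinct, and deleting any pairs $(a_i,x_i)$ leaves a chain.

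Our argument separates the case where many $a_i$ lie in a hyperplane from the case where few do. Solymosi and Vu (2008) use an induction of this shape for distinct distances. The second case is handled by packing points according to the number of hyperplanes between them, an idea of Chazelle and Welzl (1989). The exponent that results also arises from eigenvalue bounds for induced point-hyperplane matchings over finite fields (see Hunter et al., 2026, §9), where the base is the size of the field.

We need the following theorem of Haussler (1995). *If a set of binary vectors of a common length has VC dimension at most $r$, and any two of its members differ in at least a fraction $\varepsilon\in(0,1]$ of the coordinates, then it has at most $e(r+1)(2e/\varepsilon)^r$ members.* (The VC dimension is the largest number of coordinates on which every binary pattern occurs.)

**Lemma 1** Let $a_1,\dots,a_D\in\mathbb R^r$ with $D\ge1$, and let $Y\subseteq\mathbb R^r$ be finite and nonempty. Suppose that each function $y\mapsto a_i\cdot y$ takes at most $k$ values on $Y$. Suppose also that for any distinct $y,y'\in Y$, at most $D/(4\sqrt k)$ indices $i$ satisfy $a_i\cdot y=a_i\cdot y'$. Then
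$$|Y|\le 4\sqrt k\cdot e(r+1)(16e\sqrt k)^r .$$

**Proof:** Let $\theta_{i1}\le\dots\le\theta_{ik}$ list the values of $a_i\cdot y$ on $Y$, repeating only the largest if there are fewer than $k$. Encode $y$ by $Dk$ bits, where bit $(i,j)$ is $1$ iff $a_i\cdot y>\theta_{ij}$. Let $\rho_i(y)$ be the number of $j$ for which this bit is $1$. Then $\rho_i(y)=\rho_i(y')$ iff $a_i\cdot y=a_i\cdot y'$, and the fraction of bits in which $y$ and $y'$ differ is
$$\operatorname{dist}(y,y')=\frac1{Dk}\sum_{i=1}^D|\rho_i(y)-\rho_i(y')| .$$

The codes have VC dimension at most $r$. To see this, take $r+1$ bits, which test conditions $f_j(y)>0$ for affine functions $f_j$ on $\mathbb R^r$. Some nontrivial combination $\sum_j c_jf_j$ is constant, and we may assume that some $c_j$ is positive. A point at which $f_j>0$ exactly for the $j$ with $c_j>0$ makes this constant positive. A point at which $f_j>0$ exactly for the $j$ with $c_j<0$ makes it nonpositive. So one of these two patterns is missing.

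Put $\varepsilon=1/(8\sqrt k)$. We claim that every $Z\subseteq Y$ with $|Z|\ge4\sqrt k$ has two points at distance at least $2\varepsilon$. Choose $z,z'\in Z$ and $i\le D$ uniformly and independently, and let $W=\rho_i(z)-\rho_i(z')$. By hypothesis,
$$\Pr[W=0]\le\frac1{|Z|}+\frac1{4\sqrt k}\le\frac1{2\sqrt k}.$$
Given $i$, the variables $\rho_i(z)$ and $\rho_i(z')$ are independent with a common distribution $f$. By Cauchy–Schwarz, $\sum_tf(t)f(t+j)\le\sum_tf(t)^2$. Averaging over $i$ gives $\Pr[W=j]\le1/(2\sqrt k)$ for every integer $j$.

Let $U$ be independent of $W$ and uniform on $[-\frac12,\frac12]$. Then $W+U$ has density at most $1/(2\sqrt k)$, so
$$\mathbb E|W+U|\ge\int_0^{\sqrt k}\Big(1-\frac t{\sqrt k}\Big)\,dt=\frac{\sqrt k}2 .$$
Since $\mathbb E|U|=\frac14$, we have $\mathbb E|W|\ge\sqrt k/4$. The mean of $\operatorname{dist}(z,z')$ is $\mathbb E|W|/k\ge2\varepsilon$, which proves the claim.

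Finally, let $Y'$ be a maximal subset of $Y$ with pairwise distances at least $\varepsilon$. The open balls of radius $\varepsilon$ about its points cover $Y$. By the claim, each ball has fewer than $4\sqrt k$ points. By Haussler's theorem, $|Y'|\le e(r+1)(16e\sqrt k)^r$. □

**Theorem 2** A $k$-chain of rank at most $r$ has length at most $(64\sqrt k)^{r+1}$. Consequently, in any $k$-text, at most $(64\sqrt k)^{r+1}$ informative data have their Parikh vectors in a given subspace of dimension $r$.

**Proof:** We use induction on $r$. A chain of rank $0$ has length $0$. Let $r\ge1$, and take a chain of length $N\ge1$. Projecting the points orthogonally onto the span of the $a_i$ preserves the products $a_i\cdot x_j$, so we may assume that the chain lies in $\mathbb R^r$.

Put $D=\lceil N/2\rceil$ and $Y=\{x_{D+1},\dots,x_{N+1}\}$. Then $|Y|\ge N/2$, and each of $a_1,\dots,a_D$ takes at most $k$ values on $Y$.

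Suppose that for some distinct $y,y'\in Y$, more than $D/(4\sqrt k)$ indices $i\le D$ satisfy $a_i\cdot(y-y')=0$. These indices give a chain of rank at most $r-1$. By induction, $N\le2D\le8\sqrt k\,(64\sqrt k)^r$, which suffices.

Otherwise Lemma 1 applies, and
$$N\le2|Y|\le\frac{r+1}2\,(16e\sqrt k)^{r+1}\le(64\sqrt k)^{r+1},$$
because $(r+1)/2\le(\sqrt2)^{r+1}$ and $16e\sqrt2<64$.

For the second statement, let $\langle s_1,B_1\rangle,\dots,\langle s_N,B_N\rangle$ be informative data of a text $t$, in order of appearance, with Parikh vectors in the given subspace. Let $\mu_i$ be a map which is compatible with everything preceding the $i$th of these data but not with that datum, and let $\mu_{N+1}\in V(t)$. Then $\mu_i(s_i)\notin B_i$, while $\mu_j(s_i)\in B_i$ for $j>i$.

Only finitely many sememes occur in these maps and data. Give them real weights that are linearly independent over $\mathbb Q$, so that different meanings have different total weights. Let $x_j\in\mathbb R^n$ list the weights of the meanings $\mu_j(w)$ for $w\in\Sigma$, and let $a_i=\pi(s_i)$. Then $a_i\cdot x_j$ is the weight of $\mu_j(s_i)$, so we have a $k$-chain of length $N$ and rank at most $r$. □

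Theorem 2 also lowers the Helly number of Deza and Frankl (1987) for unions of $k$ parallel hyperplanes, when $n\ge2$ and $k$ is large. A minimal unsatisfiable finite system of constraints $a\cdot x\in B$ on $\mathbb R^n$, with $|B|\le k$, has at most $(64\sqrt k)^{n+1}+1$ members. For we obtain a chain by letting $x_i$ violate only the $i$th constraint.

## 3 Revision and Syntax

The syntax of a language determines which patches it contains and which subspaces cover its Parikh vectors. For the usual grammar formalisms these two measures coincide.

A *linear set* is a set $\{b+t_1v_1+\dots+t_jv_j\mid t_1,\dots,t_j\in\mathbb N\}$, with base $b\in\mathbb N^n$ and periods $v_i\in\mathbb N^n$. A language $S$ is *semilinear* if $\pi(S)$ is a finite union $\Lambda_1\cup\dots\cup\Lambda_m$ of linear sets. Context-free languages are semilinear (Parikh, 1966). So are the languages of linear context-free rewriting systems (Vijay-Shanker et al., 1987), which include the minimalist languages (Michaelis, 2001).

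The *pumping rank* of $S$ is the largest dimension of the linear span of a single $\Lambda_j$. It is at least $1$ whenever $S$ has a nonempty sentence. The next theorem is our main result, and shows incidentally that this rank does not depend on the decomposition.

**Theorem 3** Let $\pi(S)$ be a union of $m$ linear sets, with pumping rank $r\ge1$. Then for every $k\ge1$,
$$(k/r)^{(r+1)/2}\ \le\ R_S(k)\ \le\ m\,(4096\,k)^{(r+1)/2}.$$

**Proof:** For the upper bound, apply Theorem 2 to the span of each linear set.

For the lower bound, take a linear set $\Lambda$ of the decomposition whose span has dimension $r$. Its periods span either $r-1$ or $r$ dimensions. In the first case, choose independent periods $v_1,\dots,v_{r-1}$, and let $b$ be the base, which lies outside their span. In the second case, choose independent periods $v_1,\dots,v_r$. Either the base or the base plus $v_r$ lies outside the span of $v_1,\dots,v_{r-1}$, and we call that vector $b$.

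In both cases $b,v_1,\dots,v_{r-1}$ are independent, and $b+\sum_jq_jv_j\in\Lambda$ for all $q\in\mathbb N^{r-1}$. So $S$ has a patch
$$P=\{0,\dots,\lfloor\sqrt{k/r}\rfloor\}^{r-1},\qquad |P|\ge(k/r)^{(r-1)/2},\qquad \Delta\le\frac{(r-1)k}{r}.\tag{2}$$
Since $k-\Delta\ge k/r$, Theorem 1 gives the result. □

**Corollary 1** $(k/n)^{(n+1)/2}\le R_{\Sigma^*}(k)\le(4096\,k)^{(n+1)/2}$.

**Example 3** The language $\{a^ib^i\}$ has pumping rank $1$ and costs $\Theta(k)$ revisions, just as a finite language does. The regular language *the (very)$^i$ old dog barks* has rank $2$ and costs $\Theta(k^{3/2})$. So does the cross-serial language $\{a^ib^jc^id^j\}$. Ending each sentence of the latter with a new morpheme raises the cost to $\Theta(k^2)$.

Thus the cost does not follow the Chomsky hierarchy. Each independent way in which pumping can change the proportions of the morphemes in a sentence contributes a factor of order $\sqrt k$.

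## 4 Extending the Bounds

So far we have counted the revisions of one algorithm. Might another do better? In this section a learner is any function, computable or not, from finite sequences of data to conjectures.

Every map in $V(t)$ could be the speaker's, and no other could be. A learner that eventually lists all and only the possible maps must therefore converge to $V(t)$. This is the analogue of what Kobele et al. prove for their algorithm. By a standard adversary argument (cf. Luo and Schulte, 2006), no learner of this kind improves on Algorithm E.

**Theorem 4** Suppose that on every $k$-text $t$ within $S$, a learner's conjectures denote $V(t)$ from some point on. Then on some such text its conjectures denote at least $R_S(k)$ different sets. If $S$ consists of the sentences of a patch $P$ of width $\Delta<k$, and success is required only on $k$-texts for $S$, the learner can still be forced to change its conjecture $(k-\Delta-1)|P|$ times.

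**Proof:** Let $d_1,\dots,d_N$ be the informative data of a text with $N=R_S(k)$. The sets $V(d_1,\dots,d_i)$ are nonempty and strictly decreasing. For $i=1,\dots,N$ in turn, repeat $d_i$ until the conjecture denotes $V(d_1,\dots,d_i)$. This must happen, since otherwise endless repetition would produce a text within $S$ on which the learner fails.

For the second statement, use the data of Theorem 1, and present all of round $0$ before starting the repetitions. Every sentence has then occurred, so endless repetition of a later datum produces a text for $S$. □

The difference between texts within $S$ and texts for $S$ matters when $S$ is infinite. A text for $\Sigma^*$ eventually leaves finitely many maps, and it contains a sentence on which these all differ. So at most $k$ maps survive, and a learner who is promised every sentence can stay silent until then.

A learner who has to speak cannot wait in this way, but it might be content with one map at a time. Its cost still has an exponent linear in $n$.

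**Theorem 5** Let $n\ge3$. Suppose that a learner always conjectures a single map compatible with the data so far. Then on some $k$-text for $\Sigma^*$ it conjectures at least $(k/n)^{\lfloor n/3\rfloor}$ different maps.

**Proof:** Put $g=\lfloor n/3\rfloor$ and $L=\lceil\sqrt{k/n}\rceil$. Then $k\ge n(L-1)^2+1$. Hence $k\ge2g(L-1)^2$, and also $k\ge3(L-1)^2+1\ge L^2$.

Choose distinct morphemes $w_1,\dots,w_{2g},z_1,\dots,z_g$. For $p\in\{0,\dots,L-1\}^{2g}$ define
$$\nu_p(w_j)=L-1-p_j,\qquad\nu_p(z_i)=p_{2i-1}^2+p_{2i}^2,$$
and let $\nu_p$ be $0$ on any remaining morphemes.

Present each morpheme other than the $z_i$ as a sentence by itself, and then the sentences $w_{2i-1}w_{2i}^{L}z_i^{L^2}$ for $i\le g$. Give each sentence, as candidates, the meanings that the maps $\nu_p$ assign to it. There are at most $L^2\le k$ of these. A compatible map uses only our one sememe and gives each $w_j$ a value below $L$. So its value on $w_{2i-1}w_{2i}^Lz_i^{L^2}$ determines its values on these three morphemes. It follows that the compatible maps are now exactly the $\nu_p$.

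For the sentence $s_q=z_1\cdots z_g\,w_1^{2q_1}\cdots w_{2g}^{2q_{2g}}$ we have
$$\nu_p(s_q)=\nu_q(s_q)+\|p-q\|^2,\qquad\|p-q\|^2\le k .$$
Presenting $s_q$ with the candidates $\nu_q(s_q)+1,\dots,\nu_q(s_q)+k$ therefore eliminates $\nu_q$ and no other $\nu_p$. As long as two maps remain, eliminate the one the learner currently conjectures. It then conjectures all $L^{2g}\ge(k/n)^g$ maps. The sequence extends to a text for $\Sigma^*$ compatible with the last of them. □

## 5 Revision and Memory

Kobele et al. suggest limiting the learner's resources, for instance by ignoring data that generate too many hypotheses, and they note that learnability may suffer. We can now say how much memory is indispensable, even for a learner that knows $S$, is promised every sentence, and may wait as long as it likes.

An *incremental learner* has a state, which it updates deterministically from the old state and the current datum. Its conjecture is a single map determined by its state. Call a text $t$ for $S$ *decisive* if all maps in $V(t)$ are $S$-equivalent. The learner *grounds $S$ under uncertainty $k$* if, on every decisive $k$-text for $S$, its conjectures are from some point on $S$-equivalent to these maps.

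Constraints none of which follows from the others are a known source of space lower bounds (Sharma and Velusamy, 2026), and (1) supplies such constraints. The additional work is to complete them to decisive texts.

**Theorem 6** Let $S$ be semilinear with pumping rank $r\ge1$, let $k\ge2$, and put $K=\lfloor\frac12(k/r)^{(r-1)/2}\rfloor$. There are $2^K$ sequences of $K$ $k$-data each, such that every incremental learner which grounds $S$ under uncertainty $k$ reaches different states on them. For fixed $S$, their sentences have length $O(\sqrt k)$, and their candidate meanings consist of $O(k^{3/2})$ copies of one sememe.

**Proof:** Let $\pi(S)=\Lambda_1\cup\dots\cup\Lambda_m$, with the patch (2) lying in $\Lambda_1$. Say that two maps *agree on* $\Lambda_j$ if they agree on all sentences with Parikh vector in $\Lambda_j$.

We first make an observation. If $\xi(s)\in\{\mu(s),\nu(s)\}$ for all $s\in S$, then on each $\Lambda_j$ the map $\xi$ agrees with $\mu$ or with $\nu$. For otherwise the multiplicity of some sememe in $\xi-\mu$ is a nonzero affine function of the parameters of $\Lambda_j$, and the same holds for some sememe in $\xi-\nu$. The product of these two functions is a nonzero polynomial which vanishes at all natural values of the parameters. This is impossible.

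Choose $K$ disjoint pairs of points of $P$. Selecting one point $q$ from each pair and listing the data $\delta_{q,0}$ gives $2^K$ sequences. Let $\sigma\ne\tau$ be two of them. In some pair $\{p,q\}$, $\sigma$ selects $q$ and $\tau$ selects $p$. By (1), $\mu_{p,0}$ is compatible with $\sigma$ but not $\tau$, and $\mu_{q,0}$ is compatible with $\tau$ but not $\sigma$.

Call a pair of maps $(\mu,\nu)$ *eligible* if, on $\Lambda_1$, $\mu$ agrees with $\mu_{p,0}$ and $\nu$ agrees with $\mu_{q,0}$. Choose an eligible pair whose members agree with each other on as many of the $\Lambda_j$ as possible. Let $u$ be a text listing the data $\langle s,\{\mu(s),\nu(s)\}\rangle$ for all $s\in S$.

We claim that every $\xi\in V(u)$ is $S$-equivalent to $\mu$ or to $\nu$. By the observation and symmetry, we may assume that $\xi$ agrees with $\mu$ on $\Lambda_1$. Then $(\xi,\nu)$ is eligible. On each $\Lambda_j$ where $\mu$ and $\nu$ agree, $\xi$ agrees with both. By the choice of $(\mu,\nu)$, $\xi$ cannot agree with $\nu$ on any further $\Lambda_j$, so on those it agrees with $\mu$. This proves the claim.

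The sentences of $\sigma$ and $\tau$ have their Parikh vectors in $\Lambda_1$. So $\sigma$ admits $\mu$ and excludes every map $S$-equivalent to $\nu$, while $\tau$ does the reverse. Hence $\sigma u$ and $\tau u$ are decisive $k$-texts for $S$ which require inequivalent conjectures. A learner in the same state after $\sigma$ and $\tau$ would fail on one of them.

Finally, for fixed $S$ the vectors $b,v_j,u_j$ and the number $c$ in Theorem 1 are constants. So $|s_q|=O(\sqrt k)$ and $T=O(k)$, and each $[j]_q$ with $j\le k$ is $O(k^{3/2})$. □

In the other direction, a learner could store just the informative data. It need not even store their full lists of candidates.

**Theorem 7** On any $k$-text within $S$, the current set of compatible maps can be represented exactly, and updated, by storing at most $R_S(2k)$ sentence-meaning pairs, grouped into lists marked as allowed or excluded.

**Proof:** On receiving $\langle s,B\rangle$, let $E$ be the set of meanings that the currently compatible maps give to $s$. If $|E|\le2k$, record the members of $E\setminus B$, if any, as excluded meanings of $s$, and put $E_0=E$. Otherwise record $B$ as the list of allowed meanings of $s$, and let $E_0$ be a $2k$-element subset of $E$ containing $E\cap B$. In both cases the records determine the new set of compatible maps, and at most $|E_0\setminus B|$ pairs have been added.

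To count the pairs, replace the datum by a sequence of $2k$-data. Delete the members of $E_0\setminus B$ from $E_0$ one at a time, presenting $s$ with the remaining set after each deletion. Each of these data is informative, since some surviving map gives $s$ the meaning just deleted. Together they have the same effect as $\langle s,B\rangle$. So the number of pairs stored at any time is at most the number of informative data in an initial segment of a $2k$-text. □

Fix a semilinear language of pumping rank $r\ge1$ and a finite set of sememes. As long as the sentences and meanings read so far have size bounded by a fixed polynomial in $k$, each pair can be stored in $O(\log k)$ bits by recording multiplicities. Theorems 3, 6 and 7 then show that $\Omega(k^{(r-1)/2})$ bits can be necessary and that $O(k^{(r+1)/2}\log k)$ bits suffice.

Two gaps remain. The memory bounds differ by a factor of order $k\log k$. And for consistent learners that hold one map at a time, the exponent of $k$ on $\Sigma^*$ is only located between $\lfloor n/3\rfloor$ and $(n+1)/2$, the upper value holding for any such learner that changes its map only when it is refuted.

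## References

Bessiere, Christian, Clément Carbonnel, and George Katsirelos. 2020. Chain length and CSPs learnable with few queries. In *Proceedings of AAAI*.

Blythe, Richard A., Andrew D. M. Smith, and Kenny Smith. 2016. Word learning under infinite uncertainty. *Cognition*, 151:18–27.

Brakensiek, Joshua, Venkatesan Guruswami, and Aaron Putterman. 2026. Separating non-redundancy and chain length. arXiv:2609.17914.

Chazelle, Bernard and Emo Welzl. 1989. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete and Computational Geometry*, 4:467–489.

Deza, Michel and Peter Frankl. 1987. A Helly type theorem for hypersurfaces. *Journal of Combinatorial Theory, Series A*, 45:27–30.

Haussler, David. 1995. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232.

Hunter, Zach, Cosmin Pohoata, Jacques Verstraete, and Shengtong Zhang. 2026. Large point-line matchings and small Nikodym sets. arXiv:2601.19879.

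Jansen, Bart M. P. and Astrid Pieterse. 2016. Optimal sparsification for some binary CSPs using low-degree polynomials. In *Proceedings of MFCS*. arXiv:1606.03233.

Khani, Fereshte, Martin Rinard, and Percy Liang. 2016. Unanimous prediction for 100% precision with application to learning semantic mappings. In *Proceedings of ACL*.

Kobele, Gregory M., Jason Riggle, Travis Collier, Yoosook Lee, Ying Lin, Yuan Yao, Charles Taylor, and Edward P. Stabler. 2003. Grounding as learning. University of California, Los Angeles.

Luo, Wei and Oliver Schulte. 2006. Mind change efficient learning. *Information and Computation*, 204:989–1011.

Michaelis, Jens. 2001. Derivational minimalism is mildly context-sensitive. In *Logical Aspects of Computational Linguistics (LACL'98)*. Springer.

Parikh, Rohit J. 1966. On context-free languages. *Journal of the ACM*, 13:570–581.

Sharma, Amatya and Santhoshini Velusamy. 2026. Characterizing streaming decidability of CSPs via non-redundancy. arXiv:2604.21922.

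Siskind, Jeffrey M. 1996. A computational study of cross-situational techniques for learning word-to-meaning mappings. *Cognition*, 61:39–91.

Solymosi, József and Van H. Vu. 2008. Near optimal bounds for the Erdős distinct distances problem in high dimensions. *Combinatorica*, 28:113–125.

Szőnyi, Tamás. 1992. Note on the existence of large minimal blocking sets in Galois planes. *Combinatorica*, 12:227–235.

Vijay-Shanker, K., David J. Weir, and Aravind K. Joshi. 1987. Characterizing structural descriptions produced by various grammatical formalisms. In *Proceedings of ACL*.
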